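# A Reweighted $L^2$-norm Based Test for the Equality of Several Covariance Functions and Its Optimality in All Rearrangement-Invariant Norms

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a fixed number $k$ of Gaussian functional samples, Guo and Zhang (2016) showed that the $L^2$-norm based test of equal covariance functions has asymptotic power one when $\sum_i\iint\theta_i^2$ diverges. Here $\theta_i$ is $\sqrt{n_i}$ times the difference between the $i$-th covariance function and the pooled one. We show that the square can be replaced by an exponential. A reweighted permutation test reaches any prescribed power once $\sum_i\iint\{\exp(\theta_i^2/C)-1\}\ge\sqrt k$ for a suitable constant $C$. This holds in finite samples, for every $k$, and under bounded fourth moments. Up to constants, no condition on the distribution of the values $|\theta_i(s,t)|$ can do better, even for Gaussian data. Hence, for groups of comparable sizes, one test is minimax rate optimal in all $L^p$, Orlicz and Lorentz norms simultaneously.

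Short Title: Reweighted Test for Covariance Functions

## 1 Introduction

Many procedures for comparing groups of curves assume that the groups share a covariance function. Checking this is the equal covariance function (ECF) testing problem. For two groups, Panaretos et al. (2010) and Fremdt et al. (2013) compared projections on a few principal components. For $k$ groups, Zhang (2013) integrated the squared differences between the group and pooled sample covariance functions. Guo and Zhang (2016) proved that this $L^2$-norm based test and its permutation version are root-$n$ consistent, assuming Gaussian curves, bounded variances and fixed $k$.

Other work has relaxed the Gaussian assumption or changed the statistic. Paparoditis and Sapatinas (2016) justified a bootstrap. Boente et al. (2018) obtained the local power of a Hilbert–Schmidt statistic under fourth moments. Guo et al. (2018, 2019) studied supremum and pointwise standardized statistics, and Dette and Kokot (2022) used the supremum norm for time series of continuous curves. These results are asymptotic, keep $k$ fixed, and concern fixed alternatives or fixed local directions. They do not determine what can be detected when the covariances differ only on a small region, or only in a few of many groups.

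This paper answers that question up to constants. The relevant quantity is an exponential Orlicz norm of the differences, which dominates the normalized $L^2$-norm and can be much larger. We construct a test that is powerful whenever this norm is large, and we prove a matching converse inside the Gaussian model of Guo and Zhang. To our knowledge both results are new, even for two Gaussian samples.

The closest related results are finite-dimensional. For a Gaussian mean vector, $\ell_p$ and sparse detection rates are due to Baraud (2002), Ingster and Suslina (2003) and Collier et al. (2017). Our dependence on $k$ agrees with theirs in the corresponding special cases. Kock and Preinerstorfer (2023) built a mean test that is consistent whenever some $p$-norm test is. Sparse differences between two covariance matrices were treated by Cai et al. (2013) and Chen et al. (2019) under stronger tail conditions, and many Gaussian groups by Dette and Dörnemann (2020).

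We also borrow several ideas. Averaging exponentiated statistics appears in Andrews and Ploberger (1994) and Chan and Walther (2013). We multiply estimates from independent subsamples as in Kim and Ramdas (2024), and bound permutation quantiles by two moments as in Kim et al. (2022). Our weights are controlled by the self-normalization method of de la Peña et al. (2004) and Bercu and Touati (2008).

Section 2 defines the test and controls its size. Section 3 gives the power bound and its converse, and Section 4 applies them to particular norms. All theorems are proved in the Appendix. The study is theoretical, and the constants are not optimized.

## 2 The Reweighted $L^2$-norm Based Test

Let $\mathcal T=[0,1]$. We observe
$$
y_{ij}(t)=\eta_i(t)+v_{ij}(t),\qquad j=1,\dots,n_i,\quad i=1,\dots,k. \tag{2.1}
$$
The means $\eta_i$ are unknown. The $v_{ij}$ are independent, centered, jointly measurable processes. Within group $i$ they are identically distributed with covariance function $\gamma_i$. The hypothesis is
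$$
H_0:\ \gamma_1\equiv\cdots\equiv\gamma_k. \tag{2.2}
$$
We write $H_0'$ for the hypothesis that all the $v_{ij}$ have the same distribution. For Gaussian samples the two coincide.

Put $n=\sum_in_i$, $\tau_i=n_i/n$, $\nu=\min_in_i$, and
$$
\bar\gamma=\sum_i\tau_i\gamma_i,\qquad \theta_i=\sqrt{n_i}\,(\gamma_i-\bar\gamma).
$$
An integral without limits is over $(s,t)\in\mathcal T^2$.

**Assumption A**

1. $k\ge2$ and $\nu\ge6$.
2. $2\sup_{i,t}\mathrm E\,v_{i1}^4(t)\le M^2$ for some $M>0$.
3. $\max_in_i\le\Lambda\nu$ for some $\Lambda\ge1$.

Assumption A3 is needed only for the optimality statements. Gaussian samples with bounded variances satisfy A2.

Let $m_i=\lfloor n_i/6\rfloor$ and $m=\sum_im_i$. Form three disjoint parts of the data, each containing $m_i$ disjoint pairs of curves from group $i$. A pair $(y,y')$ from group $i$ gives
$$
W(s,t)=\tfrac12\{y(s)-y'(s)\}\{y(t)-y'(t)\}.
$$
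This does not involve $\eta_i$. Since $\mathrm E(v-v')^4\le8\mathrm Ev^4$, it satisfies
$$
\mathrm EW(s,t)=\gamma_i(s,t),\qquad \mathrm EW^2(s,t)\le M^2. \tag{2.3}
$$

Denote the functions from part $\ell$ by $W_1^{(\ell)},\dots,W_m^{(\ell)}$, and their average in group $i$ by $\hat\gamma_i^{(\ell)}$. We obtain three independent unbiased estimators of $\theta_i$:
$$
Z_i^{(\ell)}=\sqrt{n_i}\Big(\hat\gamma_i^{(\ell)}-\sum_l\tau_l\hat\gamma_l^{(\ell)}\Big)=\sum_{r=1}^mh_{ir}W_r^{(\ell)},\qquad \ell=1,2,3.
$$
Here $h_{ir}=P_{il}\sqrt{n_l}/m_l$ when pair $r$ belongs to group $l$, and $P_{il}=1\{i=l\}-\sqrt{\tau_i\tau_l}$. The matrix $P$ is an orthogonal projection, and $n_l/m_l\le11$. Therefore
$$
\sum_rh_{ir}=0,\qquad \sum_rh_{ir}^2\le11. \tag{2.4}
$$

The first part is used to locate the differences. For a scale $a>0$, define the functions
$$
V_i=\sum_rh_{ir}^2\big(W_r^{(1)}\big)^2,\qquad
w_i=\exp\bigg\{\frac{(Z_i^{(1)})^2}{16(V_i+12a^2)}\bigg\}.
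$$
By the Cauchy–Schwarz inequality, $1\le w_i\le e^{m/16}$. The test statistic is
$$
S_a=\sum_{i=1}^k\int w_i\,Z_i^{(2)}Z_i^{(3)}. \tag{2.5}
$$
With unit weights, this is a split-sample version of the statistic $T_n=\sum_i(n_i-1)\int(\hat\gamma_i-\hat\gamma)^2$ of Zhang (2013).

Keep the first two parts fixed and recompute (2.5) for all $m!$ orderings of $W_1^{(3)},\dots,W_m^{(3)}$. Let $\hat p_a$ be the proportion of the resulting values that are at least $S_a$. For $\alpha\in(0,1)$, we consider three tests:

- $\phi_a$ rejects when $\hat p_a\le\alpha$.
- $\phi$ rejects when $\hat p_{2^j}\le\alpha/\{(j+1)(j+2)\}$ for some integer $j\ge0$.
- $\phi_a^M$ rejects when $S_a>39M^2\sqrt{k/\alpha}$.

The test $\phi$ needs neither a scale nor knowledge of $M$. Only finitely many $j$ matter, because $\hat p_a\ge1/m!$.

**Theorem 1.** *Under Assumptions A1 and A2, the tests $\phi_a$ and $\phi$ have size at most $\alpha$ under $H_0'$. If $a\ge M$, the test $\phi_a^M$ has size at most $\alpha$ under $H_0$.*

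Finite-sample validity under all of $H_0$ is impossible without a restriction such as a known $M$, by an argument of Bahadur and Savage (1956). Start from any alternative. Independently for each curve of group $i$, add with probability $\epsilon$ a fresh copy of $\epsilon^{-1/2}\sum_{l\ne i}v_{l1}$. Every group then has covariance $\sum_l\gamma_l$, while the law of the data moves by at most $n\epsilon$ in total variation.

## 3 Power of the Reweighted $L^2$-norm Test

We measure the departure from $H_0$ by the Orlicz norm
$$
\|\theta\|_\Psi=\inf\Big\{\lambda>0:\ \sum_{i=1}^k\int\big(e^{\theta_i^2/\lambda^2}-1\big)\le\sqrt k\Big\}. \tag{3.1}
$$
The following is the main result.

**Theorem 2.** *Suppose that Assumptions A1 and A2 hold.*

*(a) If $a\ge M$ and $\|\theta\|_\Psi\ge40a$, then both $\phi_a$ and $\phi_a^M$ have power at least $1-400M^2/(\alpha a^2)$. In particular, for $\beta\in(0,1)$ and $a=20M/\sqrt{\alpha\beta}$, their power is at least $1-\beta$ whenever*
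$$
\|\theta\|_\Psi\ge800M/\sqrt{\alpha\beta}.
$$

*(b) Take $M\ge1$ in A2. For an absolute constant $C$, the power of $\phi$ is at least*
$$
1-\frac{CM^2\log^2(e+\|\theta\|_\Psi)}{\alpha\,\|\theta\|_\Psi^2}.
$$

Since $e^x-1\ge x$, we have
$$
\|\theta\|_\Psi^2\ge k^{-1/2}\sum_i\int\theta_i^2.
$$
Under the local alternative of Guo and Zhang (2016), $\sum_i\int\theta_i^2$ converges to their $\sum_r\delta_r^2$. Their condition $\max_r\delta_r^2\to\infty$ therefore gives $\phi$ asymptotic power one, as it does for their tests in their Theorems 5 and 6.

The gain is strict within their model. Fix $k$, let the $\tau_i$ have positive limits, and start from a Gaussian null model with a bounded nonzero covariance. To each curve of group 1, add an independent $N(0,n^{-1/2}\log n)$ multiple of the indicator of one interval of length $n^{-4}$. Then $|\theta_i|\asymp\log n$ on a square of area $n^{-8}$. Thus $\|\theta\|_\Psi\asymp\sqrt{\log n}$, and the power of $\phi$ tends to one.

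In this example the centered curves have $L^2$-norms $O_p(\sqrt{\log n})$ and change by $o_p(n^{-2})$ in $L^2$, uniformly over the sample. So $\sqrt{T_n}$, all its permuted values and the pooled sample covariance change by $o_p(1)$. The null limit of $T_n$ is continuous, and hence the limiting power of the tests based on $T_n$ equals their limiting size.

For the converse, give $\{1,\dots,k\}\times\mathcal T^2$ the uniform probability measure. The decreasing rearrangement of $|\theta|$ is
$$
\theta^*(u)=\inf\{x\ge0:\ \text{the set }\{|\theta|>x\}\text{ has measure at most }u\},\qquad 0<u<1.
$$
Call any nonincreasing $f:(0,1)\to[0,\infty)$ a *profile*, and put
$$
\|f\|_\Psi=\inf\Big\{\lambda>0:\int_0^1(e^{f^2/\lambda^2}-1)\,du\le k^{-1/2}\Big\}.
$$
Then $\|\theta\|_\Psi=\|\theta^*\|_\Psi$. By Theorem 2, all alternatives with $\theta^*\ge f$ are detected when $\|f\|_\Psi/M$ is large. When this ratio is small, no test detects them all.

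**Theorem 3.** *Suppose that Assumptions A1 and A3 hold, and fix $M>0$. There is a centered Gaussian null model satisfying A2, whose covariance function depends only on $M$, with the following property. For each $\epsilon>0$ there is $c=c(\epsilon,\Lambda)>0$ such that, if a profile $f$ satisfies*
$$
\|f\|_\Psi\le cM,\qquad f\le cM\sqrt\nu,
$$
*then every test with size at most $\alpha$ at this null model has power at most $\alpha+\epsilon$ at some centered Gaussian model that satisfies A2 and has $\theta^*\ge f$.*

Up to its constant, the restriction $f\le cM\sqrt\nu$ is automatic, since A2 and A3 force $|\theta|\le2M\sqrt{\Lambda\nu}$.

For example, suppose that $q$ groups differ from $\bar\gamma$ by at least $\delta$, each on an unknown set of area $u$. Theorems 2 and 3 place the detection boundary at
$$
\delta^2\asymp M^2\min\Big\{1,\ \frac1\nu\log\Big(1+\frac{\sqrt k}{qu}\Big)\Big\},
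$$
and the test does not need to know $q$ or $u$.

Theorem 3 is a worst-case statement about conditions on $\theta^*$. It does not rule out gains from smoothness or from other structure of the differences.

## 4 Applications to Two Kinds of Norms

### 4.1 Rearrangement-invariant norms

Let $N$ be a nonnegative, monotone and positively homogeneous functional on profiles. Every $L^p$, Orlicz or Lorentz norm is of this type. Let $D^*$ be the decreasing rearrangement of $(|\gamma_i-\bar\gamma|)_{i\le k}$.

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$, and consider the models satisfying A2. Define $\rho(N)$ as the infimum of those $\rho$ for which some test has size at most $\alpha$ under $H_0$ and power at least $1-\beta$ whenever $N(D^*)>\rho$.

**Theorem 4.** *Under Assumptions A1–A3,*
$$
\rho(N)\asymp\frac M{\sqrt\nu}\,\sup\{N(f):\ \|f\|_\Psi\le1,\ f\le\sqrt\nu\}, \tag{4.1}
$$
*with constants depending only on $\alpha,\beta,\Lambda$. The single test $\phi_a^M$ with $a=20M/\sqrt{\alpha\beta}$ attains this rate for every $N$. The rate is unchanged if only Gaussian models are allowed, and then $\phi_a$ attains it as well. In particular, uniformly in $p$,*
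$$
\rho(L^p)\asymp
\begin{cases}
M\,k^{1/4}n^{-1/2},&1\le p\le2,\\
M\,k^{-1/(2p)}\min(pk/n,\,1)^{1/2},&2\le p\le\infty.
\end{cases} \tag{4.2}
$$
*For fixed $k$, with constants also depending on $k$,*
$$
\rho(N)\asymp Mn^{-1/2}N(f_n),\qquad f_n(u)=\min\{\log(e/u),\,n\}^{1/2}. \tag{4.3}
$$

For fixed $k$, uniform root-$n$ consistency in the norm $N$ is therefore possible if and only if $N(f_n)$ is bounded. This is the case for every $L^p$ with $p<\infty$, and it fails for $L^\infty$.

### 4.2 The supremum norm

A very weak continuity condition restores root-$n$ consistency in the supremum norm. Suppose that, for all $i$ and $s\ne t$,
$$
2\,\mathrm E\{v_{i1}(s)-v_{i1}(t)\}^4\le M^2\{\log_2(2/|s-t|)\}^{-8}. \tag{4.4}
$$
The sample paths need not be continuous. Centered Poisson processes, for instance, are allowed.

Replace each curve $y$ by a step function $\tilde y$ on a fixed partition of $\mathcal T$. At level $0$, it equals $y(0)$ on an interval of length $1/2$. At each level $l\ge1$, it takes the values
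$$
(l+1)^2\big\{y\big((2r+1)2^{-l}\big)-y\big(2r\,2^{-l}\big)\big\},\qquad 0\le r<2^{l-1},
$$
each on an interval of length $4^{-l}$. These lengths sum to one, and the transformed curves inherit $H_0$ or $H_0'$.

**Theorem 5.** *Assume A1, A2 and (4.4), and let $a=20M/\sqrt{\alpha\beta}$. Applied to the curves $\tilde y_{ij}$, the tests $\phi_a$ and $\phi_a^M$ have power at least $1-\beta$ whenever*
$$
\max_i\sup_{s,t}|\theta_i(s,t)|\ge CM\sqrt{\log k/(\alpha\beta)},
$$
*where $C$ is absolute. Under A3, and if $\log k\le\nu$, no test improves the order $M\sqrt{\log k}$.*

Passing from exponential integrability to a supremum follows the idea of Garsia et al. (1970). Bartl and Mendelson (2025) use chaining in a related way for estimation with heavy tails.

## Appendix

For $G=(G_1,\dots,G_k)$ with square integrable components, write
$$
\langle G,Z\rangle=\sum_i\int G_iZ_i,\qquad \|G\|_*^2=\sum_i\Big(\int|G_i|\Big)^2.
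$$

**Lemma 1.** *Let $G$ be nonrandom and let $Z=Z^{(\ell)}$. Then $\mathrm{Var}\langle G,Z\rangle\le44M^2\|G\|_*^2$. Under uniformly random reordering of $W_1^{(\ell)},\dots,W_m^{(\ell)}$, the statistic $\langle G,Z\rangle$ has mean zero and a variance $\sigma^2$ satisfying $\mathrm E\sigma^2\le88M^2\|G\|_*^2$.*

*Proof.* Put $g_r=\sum_ih_{ir}G_i$, so that $\langle G,Z\rangle=\sum_r\int g_rW_r$. By the Cauchy–Schwarz inequality,
$$
\int|(PG)_l|\le\int|G_l|+\sqrt{\tau_l}\,\|G\|_*.
$$
Hence $\|PG\|_*\le2\|G\|_*$, and
$$
\sum_r\Big(\int|g_r|\Big)^2=\sum_l\frac{n_l}{m_l}\Big(\int|(PG)_l|\Big)^2\le44\|G\|_*^2.
$$
Let $x_{rr'}=\int g_rW_{r'}$. Minkowski's inequality and (2.3) give $\mathrm Ex_{rr'}^2\le M^2(\int|g_r|)^2$. The first claim follows by independence.

By (2.4), $\sum_rg_r=0$, so the permutation mean is zero. For a uniform permutation $\pi$, the variance of $\sum_rx_{r\pi(r)}$ equals $(m-1)^{-1}$ times the sum of squares of the doubly centered array (Hoeffding, 1951). It is thus at most $(m-1)^{-1}\sum_{r,r'}x_{rr'}^2$. Take expectations and use $m/(m-1)\le2$. ∎

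**Lemma 2.** *Let $a\ge M$, and fix $(i,s,t)$. Then $\mathrm Ew^2\le3\exp\{\theta^2/(48a^2)\}$. If $|\theta|>\lambda\ge40a$, then also*
$$
\mathrm P\big(w<e^{\theta^2/\lambda^2}\big)\le1452M^2/\lambda^2.
$$

*Proof.* Write $Z=Z_i^{(1)}(s,t)$, $V=V_i(s,t)$ and $Q=V+12a^2$. By (2.3) and (2.4), $\mathrm{Var}\,Z\le\mathrm EV\le11M^2$.

For every real $x$ we have $e^{x-x^2/2}\le1+x+x^2/2$. For $x\ge0$ this follows from $\log(1+x)\ge x-x^2/2$, and for $x<0$ from $e^x\le1+x+x^2/2$. Apply it to each of the independent terms $uh_{ir}W_r^{(1)}(s,t)$, take expectations and multiply. This gives
$$
\mathrm E\exp\{u(Z-\theta)-u^2(V+11a^2)/2\}\le1,\qquad u\in\mathbb R.
$$
Integrating $u$ against $N(0,a^{-2})$ yields
$$
\mathrm E\big[aQ^{-1/2}\exp\{(Z-\theta)^2/(2Q)\}\big]\le1.
$$
Since $\mathrm EQ\le23a^2$, the Cauchy–Schwarz inequality gives
$$
\mathrm E\exp\{(Z-\theta)^2/(4Q)\}\le(\mathrm EQ^{1/2}/a)^{1/2}\le23^{1/4}<3.
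$$
The first claim follows from
$$
\log w^2=\frac{Z^2}{8Q}\le\frac{(Z-\theta)^2}{4Q}+\frac{\theta^2}{48a^2}.
$$

For the second, suppose that $|Z-\theta|\le|\theta|/2$ and $V\le\lambda^2/128$. As $12a^2\le\lambda^2/128$, we get $16Q\le\lambda^2/4$, and so $w\ge e^{\theta^2/\lambda^2}$. By the inequalities of Chebyshev and Markov, the two conditions fail with probabilities at most $44M^2/\lambda^2$ and $1408M^2/\lambda^2$. ∎

**Proof of Theorem 1.** Under $H_0'$, the $W_r^{(3)}$ are i.i.d. and independent of the first two parts. Hence $\mathrm P(\hat p_a\le x)\le x$ for all $x\ge0$. This proves the claim for $\phi_a$, and a union bound proves it for $\phi$.

Under $H_0$ we have $\theta=0$. Lemma 1, applied conditionally, then Jensen's inequality and Lemma 2 give
$$
\mathrm ES_a^2\le44M^2\sum_i\int\mathrm Ew_i^2\;\mathrm E(Z_i^{(2)})^2\le1452\,kM^4.
$$
Since $1452<39^2$, Chebyshev's inequality completes the proof. ∎

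**Proof of Theorem 2.** Let $\lambda=\|\theta\|_\Psi\ge40a$. Write $\mathrm E_1$ for expectation given the first part, and put
$$
\mu=\mathrm E_1S_a=\sum_i\int w_i\theta_i^2.
$$

*Step 1: the signal.* Let $F_i=\lambda^2(e^{\theta_i^2/\lambda^2}-1)$. Because $\theta$ is bounded, equality holds in (3.1) at $\lambda$. Thus $\sum_i\int F_i=\lambda^2\sqrt k$.

Where $|\theta|\le\lambda$, we have $F\le2\theta^2\le2w\theta^2$. Everywhere, we have $F\le\theta^2e^{\theta^2/\lambda^2}$. Lemma 2 therefore gives $\mathrm P(F>2w\theta^2)\le1452M^2/\lambda^2$ at every point. By Fubini's theorem and Markov's inequality,
$$
\mathrm P\Big(\sum_i\int F_i\,1\{F_i>2w_i\theta_i^2\}>\tfrac12\lambda^2\sqrt k\Big)\le\frac{2904M^2}{\lambda^2}\le\frac{2M^2}{a^2}.
$$
Outside this event, $\mu\ge\lambda^2\sqrt k/4$. So the event $E=\{\mu\ge400a^2\sqrt k\}$ has probability at least $1-2M^2/a^2$.

*Step 2: the noise.* Let $H=\|w(|\theta|+4M)\|_*$. Minkowski's inequality gives $\mathrm E_1\|wZ^{(2)}\|_*^2\le H^2$. The two terms in
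$$
S_a-\mu=\langle wZ^{(2)},Z^{(3)}-\theta\rangle+\langle w\theta,Z^{(2)}-\theta\rangle
$$
are conditionally centered and uncorrelated. Let $\sigma^2$ be the permutation variance of $S_a$. Lemma 1 yields
$$
\mathrm E_1(S_a-\mu)^2\le88M^2H^2,\qquad \mathrm E_1\sigma^2\le88M^2H^2. \tag{A.1}
$$

Where $|\theta|>4a$, we have $|\theta|+4M\le\theta^2/(2a)$. Since $\|G\|_*\le\sum_i\int|G_i|$, it follows that
$$
H\le H_1+\frac{\mu}{2a},\qquad H_1=8a\,\big\|w\,1\{|\theta|\le4a\}\big\|_*.
$$
Lemma 2 gives $\mathrm EH_1^2\le192e^{1/3}a^2k\le270a^2k$. Hence
$$
\mathrm E\Big[\frac{H^2}{\mu^2}1_E\Big]\le\frac{540}{400^2a^2}+\frac1{2a^2}\le\frac{0.51}{a^2}. \tag{A.2}
$$

*Step 3: rejection.* Consider the event
$$
E'=E\cap\{S_a\ge\mu/2\}\cap\{\sigma^2\le\alpha\mu^2/4\}.
$$
By (A.1), (A.2) and Markov's inequality,
$$
1-\mathrm P(E')\le\frac{2M^2}{a^2}+352\Big(1+\frac1\alpha\Big)\frac{0.51M^2}{a^2}\le\frac{400M^2}{\alpha a^2}.
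$$
On $E'$, Chebyshev's inequality for the permutation distribution gives $\hat p_a\le\sigma^2/S_a^2\le\alpha$. So $\phi_a$ rejects.

For $\phi_a^M$ we may assume $\alpha a^2\ge400M^2$, since the claim is otherwise empty. On $E'$ we then have $S_a\ge200a^2\sqrt k>39M^2\sqrt{k/\alpha}$. This proves (a).

Part (b) is empty for $\lambda<80M$ if $C\ge6400$. Otherwise choose $j$ with $\lambda/80<2^j\le\lambda/40$. Apply (a) with $a=2^j$ and level $\alpha/\{(j+1)(j+2)\}$. ∎

**Proof of Theorem 3.** By scaling, take $M=1$. Put $A=384\Lambda$ and $g(z)=e^{3Az^2}-1$. Take $c$ small enough that $\kappa=3Ac^2<1/4$.

*Step 1: the null model.* For each $j\ge1$, divide $(2^{-j},2^{1-j}]$ into $2^j$ cells of length $4^{-j}$. A curve is the sum of two independent components. The first is constant in $t$. The second takes an independent constant value on each cell, and is zero at $t=0$. Under the null, all these variables are $N(0,1/8)$. Call the resulting covariance function $\gamma$. We let the test observe both components, which can only help it.

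*Step 2: the alternatives.* Partition the groups into $L=\lfloor k/2\rfloor$ blocks of two or three. In a block $B$, set $b_i=1$ for every group except one of smallest size. Choose the remaining coefficient so that $\sum_{i\in B}\sqrt{n_i}\,b_i=0$. Then
$$
1\le|b_i|\le2\sqrt\Lambda,\qquad \sum_{i\in B}b_i^2\le6\Lambda.
$$
Define
$$
z_1=c\min\{\nu,\log(1+16\sqrt k)\}^{1/2},\qquad z_r=f\Big(\frac{r-1}k\Big)\quad(2\le r\le L),
$$
$$
d_j=c\min\{\nu,\,j\log16\}^{1/2}\quad(j\ge0).
$$

Assign the ranks $1,\dots,L$ to the blocks uniformly at random. Independently, give each block a uniform sign $\varepsilon_B$, and choose a uniform cell $J_j$ at each level $j\ge1$. Modify the null model in two ways:

- For group $i$ in the block $B$ of rank $r$, add $\varepsilon_Bz_rb_i/\sqrt{n_i}$ to the variance of the first component.
- For group $i$ in the block $B$ of rank one, also add $\varepsilon_Bd_jb_i/\sqrt{n_i}$ to the variance of the second component on $J_j$, for every $j\ge1$.

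Each change is at most $2c\sqrt\Lambda\le1/16$ in absolute value. The curves thus have variance at most $3/8$, and A2 holds because $6(3/8)^2<1$.

The choice of the $b_i$ gives $\bar\gamma=\gamma$. Consequently $|\theta_i|\ge z_r$ throughout the block of rank $r$. In the block of rank one, $|\theta_i|\ge z_1+d_j$ on $J_j\times J_j$.

*Step 3: every such model has $\theta^*\ge f$.* Monotonicity of $f$ gives $u(e^{f^2(u)/c^2}-1)\le k^{-1/2}$. Together with $f\le c\sqrt\nu$, this implies
$$
f(16^{-j-1}/k)\le z_1+d_j,\qquad j\ge0. \tag{A.3}
$$
Suppose first that $16^{-j-1}/k\le u<16^{-j}/k$ for some $j\ge1$. The set where $|\theta|\ge z_1+d_j$ has measure greater than $u$, so $\theta^*(u)\ge f(u)$ by (A.3).

Now suppose that $u\ge1/(16k)$. Let $r$ be the least index for which the blocks of ranks $1,\dots,r$ have total measure greater than $u$. Then $u\ge(r-1)/k$. By this and (A.3) with $j=0$, each of $z_1,\dots,z_r$ is at least $f(u)$. Again $\theta^*(u)\ge f(u)$.

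*Step 4: likelihood ratios.* For $|x|,|x'|<1$, the likelihood ratios of $N(0,1+x)$ and $N(0,1+x')$ with respect to $N(0,1)$ have inner product $(1-xx')^{-1/2}$. Consider one scalar variable in every curve of a block $B$, with its variance changed by $zb_i/\sqrt{n_i}$ or by $z'b_i/\sqrt{n_i}$, where $|z|,|z'|\le c\sqrt\nu$. The inner product of the two likelihood ratios is
$$
K_B(z,z')=\prod_{i\in B}(1-x_i)^{-n_i/2},\qquad x_i=64zz'b_i^2/n_i,\qquad |x_i|\le1/4.
$$

Let $\xi=A|zz'|$, so that $\sum_in_i|x_i|\le\xi$. The part of $\log K_B$ that is odd in $z$ is at most $\xi$ in absolute value. The even part is at most $\sum_in_ix_i^2\le\min(\xi,\xi^2)$. Therefore $K_B(z,z)\le1+g(z)$, and
$$
\tfrac12\{K_B(z,z')+K_B(-z,z')\}\le e^{\min(\xi,\xi^2)}\cosh\xi\le\cosh3\xi\le1+g(z)g(z'). \tag{A.4}
$$
For the middle inequality, use $e^{3\xi^2/2}\le1+9\xi^2/2$ when $\xi\le1$, and $e^{2\xi}\le e^{3\xi}/2$ when $\xi>1$. The last inequality is $\cosh(xy)-1\le(e^{x^2}-1)(e^{y^2}-1)$, which follows by comparing power series.

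*Step 5: the first component.* Convexity gives $g(z)\le\kappa(e^{z^2/c^2}-1)$. Hence
$$
\Gamma:=\sum_{r=1}^Lg(z_r)\le16\kappa\sqrt k+k\int_0^1g(f(u))\,du\le17\kappa\sqrt k.
$$
Let $\pi$ be a uniform permutation of $\{1,\dots,L\}$. Let $e_l$ be the $l$-th elementary symmetric polynomial of the $g(z_r)$. By (A.4), the mixture likelihood ratio of the first components has null second moment at most
$$
\mathrm E\prod_r\{1+g(z_r)g(z_{\pi(r)})\}=\sum_{l=0}^L\frac{e_l^2}{\binom Ll}\le\exp(e\Gamma^2/L)\le\exp(867e\kappa^2).
$$
Here we used $e_l\le\Gamma^l/l!$, then $L!/(L-l)!\ge(L/e)^l$, and finally $L\ge k/3$.

*Step 6: the second component.* Condition on the ranks and signs. The mixture over the cells is a product over the levels. Two independent choices of $J_j$ agree with probability $2^{-j}$, and different choices have inner product one. The null second moment of the likelihood ratio is therefore at most
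$$
\prod_{j\ge1}\{1+2^{-j}g(d_j)\}\le\exp\Big\{\sum_{j\ge1}2^{-j}(16^{\kappa j}-1)\Big\}.
$$
The passage to infinitely many levels is justified by $L^2$ martingale convergence.

The bounds in Steps 5 and 6 tend to one as $\kappa\to0$, uniformly in all other quantities. A likelihood ratio with second moment $1+x$ gives total variation distance at most $\sqrt x/2$. Replace the second components by null ones, conditionally on the ranks and signs, and then replace the first components. For small $c$, the triangle inequality shows that the full mixture is within $\epsilon$ of the null in total variation. The average power is then at most $\alpha+\epsilon$, so some model in the mixture has power at most $\alpha+\epsilon$. ∎

**Proof of Theorem 4.** Let $R$ be the supremum in (4.1). By A3,
$$
\theta^*/\sqrt{\Lambda\nu}\le D^*\le\theta^*/\sqrt\nu.
$$
If either of the stated tests has power below $1-\beta$, Theorem 2 gives $\|\theta\|_\Psi\le800M/\sqrt{\alpha\beta}$. We also have $\theta^*\le2M\sqrt{\Lambda\nu}$. Thus $\theta^*/(CM)$ is admissible in the supremum for some $C=C(\alpha,\beta,\Lambda)$, and $N(D^*)\le CMR/\sqrt\nu$. With Theorem 1, this proves the upper bound.

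For the lower bound, let $f$ be admissible, and apply Theorem 3 to $cMf$ with $\epsilon<1-\alpha-\beta$. Every test of size at most $\alpha$ has power below $1-\beta$ at a Gaussian model with $N(D^*)\ge cMN(f)/\sqrt{\Lambda\nu}$. This proves (4.1).

For $p\le2$, admissibility gives $\|f\|_p\le\|f\|_2\le k^{-1/4}$. The constant profile with $f^2=\log(1+k^{-1/2})$ attains this order.

For $2\le p<\infty$,
$$
\int_0^1f^p\,du\le k^{-1/2}\sup_{0<x\le\sqrt\nu}\frac{x^p}{e^{x^2}-1}\le k^{-1/2}\{C\min(p,\nu)\}^{p/2}.
$$
Conversely, let $x^2=\min(p,\nu)$. The profile equal to $x$ on an initial interval of length $k^{-1/2}/(e^{x^2}-1)$, and to zero elsewhere, is admissible. Its $L^p$-norm is at least $xk^{-1/(2p)}/e$. The same profile gives $R=\sqrt\nu$ for $p=\infty$. Since $\nu\asymp n/k$, (4.2) follows.

Finally, every admissible $f$ satisfies $f^2(u)\le\log(1+1/u)\le\log(e/u)$, so $f\le f_n$. By dominated convergence, $u\mapsto\sqrt{\log(e/u)}$ has finite $\Psi$-norm for each fixed $k$. Hence a fixed multiple of $f_n$ is admissible, which gives (4.3). ∎

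**Proof of Theorem 5.** By (4.4), the transformed curves satisfy A2. Let $\tilde\theta$ be their counterpart of $\theta$, and put $\lambda=\|\tilde\theta\|_\Psi$.

On a product of intervals of levels $l$ and $l'$, the function $\tilde\theta_i$ is constant. The area of this product is at least $4^{-l-l'-1}$. By (3.1), the constant is at most $\lambda\{\log(1+4^{l+l'+1}\sqrt k)\}^{1/2}$ in absolute value.

For dyadic $t\in[0,1)$, the value $y(t)$ is $y(0)$ plus at most one increment from each level. Bilinearity of covariance therefore gives, for dyadic $s,t\in[0,1)$,
$$
|\theta_i(s,t)|\le\lambda\sum_{l,l'\ge0}\frac{\{\log(1+4^{l+l'+1}\sqrt k)\}^{1/2}}{(l+1)^2(l'+1)^2}\le C\lambda\sqrt{\log k}.
$$
By (4.4), the $\gamma_i$ are continuous, so this holds for all $s,t$. The power claim now follows from Theorem 2(a).

For optimality, use the construction in the proof of Theorem 3 with $f=0$ and without the second component. The curves are constant in $t$, so (4.4) holds. Every alternative has $\max_i|\theta_i|\ge c'M\min(\nu,\log k)^{1/2}$ for some $c'>0$. By Step 5, their mixture is within $\epsilon$ of the null in total variation. ∎
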